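# Neural Associative Memories without Spurious States: Massive Capacity with Recall from Every Input

Claude

*Autonomous unpublished manuscript*

## Abstract

An associative memory stores patterns as the stable states of a network of neurons. Sparse networks can store exponentially many redundant patterns and correct a linear number of errors. Their guarantees, however, apply only near a stored pattern. Elsewhere the dynamics may halt in a spurious state that was never learned.

In this paper, we show that spurious states can be removed entirely. We construct Hopfield networks with $N$ binary neurons, bounded degree and bounded integer weights whose stable states are exactly $2^{\Omega(N)}$ learned patterns and one blank state. Every stable state corrects $\Omega(N)$ adversarial errors, including errors on hidden neurons. From every initial state and in every update order, the network settles within $O(\log N)$ sweeps. Its weights are learned in one pass over $O(\log N)$ examples. We also prove a converse: every sparse network with these recall properties contains an expander at every scale. In particular, on tree-like or convolutional layouts, exponentially many noise-tolerant patterns force exponentially many spurious states.

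## 1 Introduction

A neural associative memory answers a query by letting its neurons evolve until they stop. The answer is useful only if the state where they stop is something the network has learned. Since the work of Hopfield (1982), it has been known that storing patterns tends to create other stable states as well. These are called *spurious* states.

Karbasi, Salavati and Shokrollahi (2014) proposed to obtain online learning, exponential capacity and linear noise tolerance together by dividing patterns into overlapping clusters with local constraints. Their recall analysis concerns noisy copies of stored patterns. Their treatment of natural images asks for more. There, recall is run on inputs that satisfy the constraints only approximately, and its output is taken to satisfy them exactly. This presupposes that recall cannot get stuck. The same paper also uses two kinds of overlap: random tree-like layouts in the analysis, and overlapping patches, as in convolutional networks, as the motivating architecture.

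This raises two questions. Can a memory have massive capacity and noise tolerance and never get stuck? If so, how must it be wired? We answer the first and give a necessary condition for the second.

- We construct sparse Hopfield networks with exponential capacity and **no spurious states**. Apart from the stored patterns there is one stable state, which signals that nothing was recalled.
- We prove that every stable state corrects a linear number of adversarial errors, and that every run ends within $O(\log N)$ sweeps. The network uses no clock, external controller or neuron of large degree.
- We show that an input violating a small fraction of the clusters is taken to the nearest stored pattern.
- We give a one-pass local learning rule that needs $O(\log N)$ examples.
- We prove that the wiring must contain expanders of all sizes. Neither tree-like nor convolutional layouts can work, even with hidden neurons, larger alphabets or higher-order interactions.

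The construction combines the locally testable codes of Dinur et al. (2022) with a *switch*, a cascade of expanders that erases the network's contents when error correction stalls. The main difficulty is to keep the switch from creating stable states of its own.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4, 5 and 6 treat learning, recall and capacity. Section 7 gives the converse. All proofs are collected in Section 8.

## 2 Related Work

Amit, Gutfreund and Sompolinsky (1985) described the mixture states of the Hopfield model. Bruck and Roychowdhury (1990) showed that the outer-product rule can create exponentially many spurious states. Unlearning (Hopfield, Feinstein and Palmer, 1983) was introduced to suppress them. The potential-function memory of Bachmann et al. (1987) avoids them, but it uses one energy term per pattern. The same cost appears in dense associative memories (Krotov and Hopfield, 2016; Demircigil et al., 2017), where exponential capacity takes exponentially many parameters.

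A second line of work obtains large capacity with few synapses by storing structured patterns. Kumar, Salavati and Shokrollahi (2011) and Karbasi et al. (2014) use patterns in a subspace. Mazumdar and Rawat (2017) add provable learning of sparse constraints and correction of $n/\mathrm{polylog}\,n$ adversarial errors. Hillar and Tran (2014) store $2^{\Theta(\sqrt N)}$ cliques in a Hopfield network. Closest to our work, Chaudhuri and Fiete (2017) implement the expander codes of Sipser and Spielman (1996) in a sparse Hopfield network with $2^{\Omega(N)}$ robust states. We borrow their use of one hidden neuron per permitted sub-pattern. They point out that their network has many local minima between the basins of the stored patterns. For certain expander codes, Placke et al. (2025) prove that such minima produce spin-glass order (see also Sommers and Huse, 2026).

One cause of the problem is that a word can violate a single constraint of a random sparse code and still be far from every codeword (Ben-Sasson, Harsha and Raskhodnikova, 2005). Locally testable codes exclude this. Such codes with constant rate, distance and locality were constructed by Dinur et al. (2022) and by Panteleev and Kalachev (2022). Local testability does not exclude traps that violate many constraints, and those are the ones our switch removes. To our knowledge, no earlier sparse Hopfield network combines exponential capacity and linear error correction with the absence of spurious states.

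The sites of the switch are three-state spins of Blume–Capel type (Blume, 1966), and its wiring resembles the cascade of Spielman (1996). Our converse is a discrete mountain-pass argument in the spirit of Ambrosetti and Rabinowitz (1973). Separators have been used to bound the parameters of codes (Baspin and Krishna, 2022), whereas we use them to produce local minima.

## 3 Problem Formulation

### 3.1 Learning Phase

The patterns form a set $\mathcal X\subseteq\{0,1\}^n$. We are given $L$ *clusters*, each a subset of $[n]$ of size $b$, such that every index lies in exactly four clusters. The restriction of $x$ to cluster $\ell$ is the sub-pattern $x^{(\ell)}$, and $\mathcal X_\ell=\{x^{(\ell)}:x\in\mathcal X\}$.

We write $d$ for Hamming distance. For $y\in\{0,1\}^n$, let $\mathrm{viol}(y)$ be the number of clusters with $y^{(\ell)}\notin\mathcal X_\ell$. We call $\mathcal X$ *admissible* with parameters $(b,\tau,\beta,\kappa)$, where $\tau$ is a positive integer and $\beta,\kappa>0$, if the following hold.

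- **(A1) Local distance.** Distinct members of $\mathcal X_\ell$ are at distance greater than $2\tau$.
- **(A2) Small overlaps.** For every set $T$ of at most $\beta L$ clusters, at most $\tau|T|/8$ indices lie in two or more clusters of $T$.
- **(A3) Local testability.** Every $y\in\{0,1\}^n$ satisfies $d(y,\mathcal X)\le\kappa\,\mathrm{viol}(y)$.

The learner knows the clusters and the four parameters. It must find the sets $\mathcal X_\ell$ from a stream of patterns.

### 3.2 Recall Phase

A *Hopfield network* on $N$ neurons has states $z\in\{0,1\}^N$ and energy
$$E(z)=\sum_i\theta_iz_i-\sum_{i<j}W_{ij}z_iz_j,$$
with integer thresholds and symmetric integer weights. Its *strength* is $\max_i\big(|\theta_i|+\sum_{j\ne i}|W_{ij}|\big)$. If the strength is at most $K$, every neuron has at most $K$ neighbors, and a flip changes the energy by at most $K$.

A neuron is *unstable* if flipping it strictly lowers the energy, and *stable* otherwise. A state is stable if all its neurons are. In a *run*, neurons are visited one at a time and are flipped if they are unstable. The order is arbitrary and may be adversarial, provided every neuron keeps being visited. A *sweep* is a stretch of a run in which every neuron is visited at least once.

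A stable state has *radius at least $t$* if every run that starts within distance $t$ of it ends in it. This distance counts all $N$ neurons.

### 3.3 Capacity

The network contains $n$ *pattern neurons*, and its other neurons are hidden. Each stored pattern is represented by one stable state, in which the pattern neurons display it. The capacity is the number of stored patterns. We allow one further stable state, the *blank* state. Every other stable state is *spurious*.

## 4 The Learning Algorithm

The network uses four scales of weights:
$$\mu=\lceil32\kappa/\beta\rceil,\qquad A=4\mu,\qquad H=17A,\qquad R=8bH. \tag{1}$$

For each sub-pattern $c\in\mathcal X_\ell$, cluster $\ell$ has two *template* neurons. The tolerant template $h_{\ell c}$ responds to inputs within distance $\tau$ of $c$. The exact template $g_{\ell c}$ responds only to $c$.

> **Algorithm 1: One-pass learning**
>
> For each arriving pattern $x$ and each cluster $\ell$, put $c=x^{(\ell)}$. If no exact template of the cluster responds to $c$:
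> 1. Recruit two neurons $h_{\ell c}$ and $g_{\ell c}$.
> 2. Connect both to each pattern neuron $i$ of the cluster with weight $A(2c_i-1)$.
> 3. Give them the thresholds $A(|c|-\tau-\frac12)$ and $A(|c|-\frac12)$, respectively, where $|c|=\sum_ic_i$.

Once all sub-patterns have appeared, these connections contribute the energy
$$E_{\rm mem}=A\sum_{\ell=1}^L\sum_{c\in\mathcal X_\ell}\Big[h_{\ell c}\big(d(x^{(\ell)},c)-\tau-\tfrac12\big)+g_{\ell c}\big(d(x^{(\ell)},c)-\tfrac12\big)\Big],$$
where $x$ now denotes the state of the pattern neurons. Nothing else is learned. In particular, the connections of $g_{\ell c}$ to the switch, defined in Section 5, depend only on $\ell$.

### 4.1 Convergence Analysis

**Lemma 1.** *Let $\mathcal X$ be a linear subspace of $\mathbb F_2^n$ and let the examples be independent and uniform on $\mathcal X$. After $\lceil2^b\ln(2^bL/\zeta)\rceil$ examples, with probability at least $1-\zeta$, Algorithm 1 has produced $E_{\rm mem}$ and never changes it again.*

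For fixed $b$, logarithmically many examples therefore determine the whole network.

## 5 Recall Phase

Recall has two mechanisms. The templates correct errors when the state is near a pattern. The switch clears the pattern neurons when many clusters remain violated. Both are parts of one energy function and operate at the same time.

### 5.1 Error Correction by the Clusters

The templates are *matched* to $x$ if $h_{\ell c}=1$ exactly when $d(x^{(\ell)},c)\le\tau$, and $g_{\ell c}=1$ exactly when $x^{(\ell)}=c$. An active template pulls the neurons of its cluster toward its sub-pattern. By (A1) and (A2), these forces remove any small set of errors. By (A3), a state in which they stall therefore violates either no cluster or a constant fraction of the clusters.

Let $m=4^J$ be the smallest power of four with $m\ge L$. Define the *alarm* vector $a\in\mathbb Z^m$ by
$$a_\ell=1-\sum_{c\in\mathcal X_\ell}g_{\ell c}\quad(\ell\le L),\qquad a_\ell=0\quad(\ell>L).$$
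When the templates are matched, $a$ is the indicator of the violated clusters.

### 5.2 The Switch

The switch has layers $0,\dots,J$, and layer $j$ has $4^j$ *sites*. A site $v$ in a layer $j\ge1$ consists of two neurons $p_v,q_v$ and has the value $p_v-q_v\in\{-1,0,1\}$. Let $s_j$ be the vector of values in layer $j$. Layer $0$ is a single neuron, the *root*. Its value $s_0$ is $+1$ when it is on and $-1$ when it is off. We identify the sites of layer $J$ with $[m]$.

For a vector $f$, let $\bar f$ be its average and $\|f\|$ its root mean square. For every $\lambda>0$ there is an integer $D$ such that, for all $j\geq1$, there is a symmetric stochastic $4^j\times4^j$ matrix $P_j$ with entries in $D^{-1}\mathbb Z$ and
$$\|P_jf-\bar f\|\le\lambda\|f\|\quad\text{for all }f. \tag{2}$$
One may take a power of the normalized adjacency matrix of the Margulis graph on $\mathbb Z_{2^j}^2$. That graph is 8-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ (Hoory, Linial and Wigderson, 2006, Section 8).

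Let $\Pi_j$ copy the value of each site of layer $j-1$ to its own group of four sites in layer $j$. Put $B_j=P_j\Pi_j$ and $P=P_J$. The energy of the switch is
$$E_{\rm sw}=\frac34\sum_v(p_v+q_v)-\sum_{j=1}^Js_j^\top B_js_{j-1}.$$

A layer feels the next larger layer four times as strongly as the next smaller one. A clear majority in any layer therefore travels inward to the root. A weak population dies out from the last layer inward, because activity costs $3/4$. Finally, the root cannot take the value $0$, and its sign spreads outward through empty layers. The switch thus has no undecided stable state.

### 5.3 The Complete Network

We add *reset* neurons $r_1,\dots,r_m$ and assign each pattern neuron $i$ to one of its clusters $\ell(i)$. The full energy is
$$E=E_{\rm mem}+E_{\rm sw}+\mu\,a^\top Ps_J+R\sum_{v=1}^mr_v\Big(\frac34+(Ps_J)_v\Big)+H\sum_{i=1}^nx_i\,r_{\ell(i)}. \tag{3}$$
Alarms push the switch toward $-1$. A negative switch turns the reset neurons on, and these turn the pattern neurons off. Since $d(x^{(\ell)},c)$ is affine in $x$, the function $4D\cdot E$ is the energy of a Hopfield network with integer weights.

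For $y\in\{0,1\}^n$, let $[y]$ be the state with $y$ on the pattern neurons, matched templates, all switch values $+1$ and all reset neurons off. The blank state $\bot$ has all pattern neurons off, matched templates, all switch values $-1$ and all reset neurons on.

> **Algorithm 2: Recall**
>
> 1. Given a query $y$, put the network in the state $[y]$.
> 2. While some neuron is unstable, flip any unstable neuron.

**Theorem 2.** *Fix $(b,\tau,\beta,\kappa)$ and a sufficiently small $\lambda$. There are constants $K$ and $\rho>0$ such that, for every admissible $\mathcal X$ with $n$ large enough, the network (3) has $N\le Kn$ neurons, strength at most $K$, and the following properties.*

1. *Its stable states are exactly $\bot$ and the states $[x]$ with $x\in\mathcal X$.*
2. *Every stable state has radius at least $\rho N$. A run that starts at distance $t\le\rho N$ from it makes at most $Kt$ flips.*
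3. *Every run, from every one of the $2^N$ states, reaches a stable state within $K\log N$ sweeps.*
4. *If $d(y,\mathcal X)\le\rho n/17$, Algorithm 2 returns the pattern nearest to $y$. This holds in particular if $\mathrm{viol}(y)\le\rho n/(17\kappa)$.*

Three remarks are in order. First, we count a neuron at a tie as stable, so part 1 also excludes local minima that are not strict. Second, the errors in part 2 may cover the root and all but a bounded number of layers of the switch. Third, part 4 is a guarantee for inputs that satisfy the learned constraints only approximately, and it makes no assumption on how they were generated.

## 6 Pattern Retrieval Capacity

Theorem 2 does not restrict the number of patterns. It remains to exhibit large admissible sets.

**Theorem 3.** *For every $\alpha<1$ there are parameters $(b,\tau,\beta,\kappa)$ and, for infinitely many $n$, an admissible linear subspace $\mathcal X\subseteq\mathbb F_2^n$ with $|\mathcal X|\ge2^{\alpha n}$.*

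*Consequently, there are Hopfield networks of bounded strength on $N=O(n)$ neurons that store at least $2^{\alpha n}=2^{\Omega(N)}$ patterns and have no spurious states. They correct $\Omega(N)$ adversarial errors, always settle within $O(\log N)$ sweeps, and are learned with high probability from $O(\log N)$ examples.*

The rate $\alpha$ is measured per pattern neuron. Per neuron of the whole network, the rate is a small positive constant.

## 7 Tree-like and Convolutional Layouts

The switch contains an expander of every size $4^j$. We now show that this feature is forced, and we do so for a wider class of networks.

Let each of $N$ neurons take one of $Q$ values. Let the energy be an integer-valued sum of terms, each depending on some of the neurons, and suppose that changing one neuron changes the energy by at most $K$, where $K\ge1$. The *wiring graph* joins two neurons when they occur in a common term. A run changes one neuron at a time and strictly lowers the energy, until this is no longer possible. Stable states and radii are defined as before.

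The *integrity* of a graph (Barefoot, Entringer and Swart, 1987) is the minimum, over vertex sets $Z$, of $|Z|$ plus the size of the largest component that remains when $Z$ is deleted.

**Theorem 4.** *Let $t\ge1$ be an integer. Suppose that every set of at most $2t+1$ neurons induces a subgraph of the wiring graph with integrity less than $t/K$. If the network has $M$ stable states, then at least $(M-1)/(QN)^t$ of them have radius less than $t$.*

A network is *laid out on a graph $G$ with range $\omega$* if its neurons can be placed on the vertices of $G$, at most $\omega$ per vertex, so that wired neurons are at distance at most $\omega$.

**Corollary 5.** *Fix $K$ and $\omega$. Let $G$ be a grid of fixed dimension, or a random bipartite graph with a fixed degree distribution of bounded support. There is a constant $t$ for which the following holds, with high probability in the random case. Every network laid out on $G$ with range $\omega$ that has $M$ stable states of radius at least $t$ has at least $(M-1)/(QN)^t$ other stable states.*

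On these layouts, $2^{cN}$ noise-tolerant patterns therefore come with at least $2^{cN-O(\log N)}$ spurious states. This covers descent on $\|Wx\|_1$ or $\|Wx\|_2^2$ for local constraint matrices $W$ with bounded integer entries. It does not literally cover the peeling rule of Karbasi et al. (2014), which is not a single-neuron energy descent.

**Corollary 6.** *Suppose that a network has at least two stable states and that all of them have radius at least $t_0$. Put $\xi=1/(6K\log_2(12K))$. For every integer $1\le t\le t_0$, the wiring graph has an induced subgraph with more than $t/(2K)$ and at most $2t+1$ vertices in which every set $S$ of at most half the vertices has at least $\xi|S|$ neighbors outside $S$.*

## 8 Analysis

### 8.1 Proof of Lemma 1

Restriction to a cluster is a linear map, so $x^{(\ell)}$ is uniform on $\mathcal X_\ell$. A given sub-pattern is thus missed by $T$ examples with probability at most $\exp(-T2^{-b})$. A union bound over the at most $2^bL$ sub-patterns completes the proof. ∎

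### 8.2 Proof of Theorem 2

Throughout, $C$ denotes constants that depend only on $(b,\tau,\beta,\kappa)$, and in particular not on $\lambda$. We choose small constants in the order $\gamma$, $\eta$, $\lambda$, and then take $n$ large. Note that $L\le m<4L$ and $m\le N\le Cm$.

Rows of $B_j$ sum to $1$, columns of $B_j$ sum to $4$, and a cluster has at most $2^{b+1}$ templates. Hence $4D\cdot E$ has strength at most $CD$. We use the normalization (3) until the last step of the proof.

**Local rules.** The following facts are read off from (3).

*Templates.* The switch changes the cost of turning on $g_{\ell c}$ by at most $\mu<A/2$. Hence a template is stable if and only if it has its matched value for the current $x$.

*Reset neurons.* The cost of turning on $r_v$ is
$$R\big(\tfrac34+(Ps_J)_v\big)+\text{a term in }[0,R/8]. \tag{4}$$

*The root.* It is stable if and only if $s_0\bar s_1\ge0$.

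*Other sites.* The energy depends on site $v$ of layer $j\ge1$ through
$$p_v\big(\tfrac34-\phi_j(v)\big)+q_v\big(\tfrac34+\phi_j(v)\big), \tag{5}$$
where
$$\phi_j=B_js_{j-1}+B_{j+1}^\top s_{j+1}\quad(j<J),\qquad\phi_J=P(\Pi_Js_{J-1}-\mu a-Rr).$$
Put $\psi=\mu\bar a+R\bar r$. By (2), for $1\le j<J$,
$$\begin{aligned}\bar\phi_j&=\bar s_{j-1}+4\bar s_{j+1},&\|\phi_j-\bar\phi_j\|&\le\lambda\big(\|s_{j-1}\|+4\|s_{j+1}\|\big),\\ \bar\phi_J&=\bar s_{J-1}-\psi,&\|\phi_J-\bar\phi_J\|&\le C\lambda.\end{aligned}\tag{6}$$

**Reference states.** For $x\in\mathcal X$, obtain the *neutral* state $[x]_0$ from $[x]$ by turning off all $p_v$ and $q_v$. The *reference states* are $\bot$ and the states $[x]$ and $[x]_0$ with $x\in\mathcal X$.

Given a state $z$ and a reference state $z^*$, call a neuron *wrong* if the two states differ on it. We use the following counts:

- $f$ is the number of wrong neurons.
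- $f_x$, $f_{\rm mem}$, $f_r$ and $f_j$ count the wrong neurons among the pattern neurons, the pattern and template neurons together, the reset neurons, and layer $j$.
- $w$ is the number of neurons that are both wrong and unstable in $z$, and $w_j$ counts those in layer $j$.

**Lemma 7.** *If $z^*=\bot$ or $f_x\le\beta L/4$, then $f_{\rm mem}\le C(w+f_r)$.*

*Proof.* Let $x$ and $x^*$ be the pattern parts of $z$ and $z^*$. Call a cluster *clean* if none of its templates is both wrong and unstable. At most $w$ clusters are not clean. In a clean cluster, each active template has its matched value for $x^*$ or for $x$. By (A1), there are at most two active templates of each of these two kinds.

Call a wrong pattern neuron $i$ *stuck* if it is stable, its four clusters are clean, and $r_{\ell(i)}$ is not wrong. All but $w+bw+bf_r$ of the wrong pattern neurons are stuck.

Suppose that $z^*=\bot$. A stuck neuron has $x_i=r_{\ell(i)}=1$. Turning it off changes the energy by at most $16A-H<0$, so no neuron is stuck.

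Otherwise $x^*\in\mathcal X$, and a stuck neuron has $r_{\ell(i)}=0$. Let $T$ be the set of clusters with more than $\tau$ wrong pattern neurons. Then $|T|\le4f_x/\tau\le\beta L$.

In a clean cluster outside $T$, the tolerant template of $x^{*(\ell)}$ is active, since otherwise it would be wrong and unstable. By (A1), no template of another sub-pattern is active there. Correcting $x_i$ thus lowers the energy of such a cluster by at least $A$. It raises the energy of any clean cluster by at most $2A$. Since $3A>2A$, a stuck neuron lies in at least two clusters of $T$. By (A2), at most $\tau|T|/8\le f_x/2$ neurons are stuck.

In both cases $f_x\le2(w+bw+bf_r)$. Finally, in a cluster with no wrong pattern neuron, every wrong template is unstable. Hence at most $w+2^{b+3}f_x$ templates are wrong. ∎

**Lemma 8.** *There is $\gamma>0$, independent of $\lambda$, such that $f\le\gamma m$ implies*
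$$f_{\rm mem}+f_r+f_J\le C(w+\lambda^2f).$$

*Proof.* The field $\phi_J^*$ of the reference state equals $1$ in $[x]$, equals $0$ in $[x]_0$, and is at most $-1$ in $\bot$. By (5), a wrong stable neuron at site $v$ of layer $J$ requires $|\phi_J(v)-\phi_J^*(v)|\ge1/4$. By (4), a wrong stable $r_v$ requires $|(P(s_J-s_J^*))_v|\ge1/8$.

Each of these two differences has the form $Pe$ with $\max_v|e_v|\le C$ and $\sum_v|e_v|\le Cf$. Hence $m\|e\|^2\le Cf$, and $|\bar e|\le1/16$ if $\gamma$ is small. By (2) and Chebyshev's inequality, at most $C\lambda^2f$ sites have $|(Pe)_v|\ge1/8$. Therefore $f_r+f_J\le w+C\lambda^2f$. Taking also $\gamma\le\beta/16$ allows us to apply Lemma 7. ∎

**Lemma 9.** *Let $z^*$ be $\bot$ or $[x]$ with $x\in\mathcal X$. If $\lambda$ is small enough and $f\le\gamma m$, then $f\le Cw$.*

*Proof.* Let $\sigma=\pm1$ be the value of the switch in $z^*$. For $j\ge1$, the vector $e_j=1-\sigma s_j$ counts the wrong neurons at each site of layer $j$. For $1\le j<J$ we have, entrywise,
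$$\sigma\phi_j\ge-1+4-B_{j+1}^\top e_{j+1}.$$
A wrong stable neuron at $v$ requires $\sigma\phi_j(v)\le3/4$, and so $(B_{j+1}^\top e_{j+1})_v\ge9/4$. The entries of this vector are nonnegative and sum to $f_{j+1}$. There are thus at most $\frac49f_{j+1}$ such sites, which gives
$$f_j\le w_j+\tfrac89f_{j+1}.$$
This also holds for $j=0$, because a wrong stable root requires $f_1\ge4$. Summing yields $\sum_{j<J}f_j\le9w+8f_J$. With Lemma 8 we obtain $f\le C(w+\lambda^2f)$, and we choose $\lambda$ so that $C\lambda^2\le1/2$. ∎

The next lemma makes no assumption that $z$ is close to a reference state.

**Lemma 10.** *If $\lambda$ is small enough, there is a constant $K_1$ such that every state with $u$ unstable neurons is within distance $K_1u$ of a reference state. If $u=0$, this reference state is not neutral.*

*Proof.* Fix $\eta\le1/1000$, small enough in terms of $\gamma$ and the constants $C$. By (2), (6) and Chebyshev's inequality, we can choose $\lambda$ so that, in every state, each of the vectors $\phi_1,\dots,\phi_J$ and $Ps_J$ is within $0.01$ of its average on all but an $\eta$ fraction of its sites.

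If $u>\eta^2m$, the claim follows from $N\le Cm$. Otherwise let $k\ge0$ be the least integer with $u\le\eta4^k$. Then $k=0$ exactly when $u=0$, and
$$4^k\le4\eta m,\qquad\text{and}\qquad4^k<4u/\eta\ \text{ if }k\ge1. \tag{7}$$
In particular, $k\le J-2$.

Call a site of layer $j\ge\max(k,1)$ *typical* if both its neurons are stable and its field is within $0.01$ of $\bar\phi_j$. All but a $2\eta$ fraction of the sites of such a layer are typical. For $\sigma=\pm1$, call a layer *$\sigma$-ordered* if at least a $1-2\eta$ fraction of its sites have the value $\sigma$. Such a layer has $\sigma\bar s_j\ge1-4\eta$. By (5), for $j\ge\max(k,1)$:

- **(a)** If $\sigma\bar\phi_j\ge0.8$, then layer $j$ is $\sigma$-ordered.
- **(b)** If $\sigma\bar\phi_j\ge-0.7$, then at every typical site the neuron that contributes $-\sigma$ is off. Hence $\sigma\bar s_j\ge-2\eta$.

*Step 1: majorities travel inward.* Suppose that $\sigma\bar s_j\ge1/2$ for some $j>k$. If $j\ge2$, then $\sigma\bar\phi_{j-1}\ge-1+2$, so layer $j-1$ is $\sigma$-ordered by (a). If $j=1$, then $k=0$, the root is stable, and $s_0=\sigma$. By induction, layer $k$ is $\sigma$-ordered.

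Say that the sign $\sigma$ is *absent* if $\sigma\bar s_j<1/2$ for all $j>k$. A layer cannot be ordered both ways, so one of the following holds.

- **Case I.** Layer $k$ is $\sigma$-ordered for some $\sigma$, and $-\sigma$ is absent.
- **Case II.** Layer $k$ is not ordered, so that $k\ge1$, and both signs are absent.

*Step 2: the alarms.* In a cluster whose templates are all stable, $a_\ell$ indicates whether the cluster is violated. Hence
$$|m\bar a-\mathrm{viol}(x)|\le2^bu. \tag{8}$$
In particular, $\psi\ge-C\eta$.

Now suppose that the sign $-1$ is absent. Then $\bar s_J>-1/2$, so (4) gives $\bar r\le2\eta$. Moreover, (a) gives $\bar\phi_J>-0.8$, and so $\mu\bar a\le\psi<1.8$. By (8), $\mathrm{viol}(x)\le2m/\mu$ for small $\eta$. By (A3) and (1), some $x^*\in\mathcal X$ satisfies
$$d(x,x^*)\le8\kappa L/\mu\le\beta L/4.$$
Lemma 7 now shows that, relative to $[x^*]$ or $[x^*]_0$,
$$f_{\rm mem}+f_r\le C\eta m. \tag{9}$$
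Since $a=0$ and $r=0$ in these states, $\psi\le C\eta$.

We conclude that, for either sign, if $-\sigma$ is absent then $\sigma\psi\le0.01$.

*Step 3: an absent sign dies out.* Suppose that $-\sigma$ is absent. We claim that
$$\sigma\bar\phi_j\ge-0.7\quad\text{and}\quad\sigma\bar s_j\ge-2\eta\qquad(k+2\le j\le J). \tag{10}$$
The second inequality follows from the first by (b). For $j=J$, Step 2 gives $\sigma\bar\phi_J\ge-\frac12-0.01$. For smaller $j$, downward induction gives $\sigma\bar\phi_j\ge-\frac12-8\eta$.

*Step 4: Case I.* If $k<j\le J$ and layer $j-1$ is $\sigma$-ordered, then (10) and Step 2 give
$$\sigma\bar\phi_j\ge1-4\eta-\max(8\eta,0.01)\ge0.8.$$
Hence all layers from $k$ to $J$ are $\sigma$-ordered.

If $\sigma=+1$, take $z^*=[x^*]$, for which (9) holds. If $\sigma=-1$, take $z^*=\bot$. Then $(Ps_J)_v\le-0.9$ at all but $\eta m$ sites, so $f_r\le2\eta m$ by (4), and Lemma 7 again gives (9).

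By (7), the layers below $k$ contain at most $C\eta m$ neurons. Thus $f\le C\eta m\le\gamma m$, and Lemma 9 gives $f\le Cw\le Cu$.

*Step 5: Case II.* Take $z^*=[x^*]_0$. Now (10) holds for both signs. For $j\ge k+2$ we therefore have $|\bar\phi_j|\le0.7$, and both neurons are off at every typical site. With (7) and (9), this gives $f\le C\eta m\le\gamma m$, so Lemma 8 applies.

For $k+2\le j<J$, a wrong stable neuron at $v$ requires $|\phi_j(v)|\ge3/4$, and so $|\phi_j(v)-\bar\phi_j|\ge0.05$. Since $4^i\|s_i\|^2\le f_i$ for $i\ge1$, (6) and Chebyshev's inequality give
$$f_j\le w_j+C\lambda^2(f_{j-1}+f_{j+1}).$$
By (7), layers $0,\dots,k+1$ contain at most $48u/\eta$ neurons. Adding these bounds to that of Lemma 8 yields $f\le Cu/\eta+C\lambda^2f$. For small $\lambda$, we obtain $f\le Cu/\eta$.

Case II requires $u\ge1$, which proves the last claim of the lemma. ∎

**Completion of the proof.** From now on, $E$ denotes the integer-valued energy and $K$ bounds its strength. We enlarge $K$ at the end as needed.

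*Parts 1 and 2.* Let $z^*$ be $\bot$ or $[x]$ with $x\in\mathcal X$. By Lemma 9, every state $z$ with $0<d(z,z^*)\le\gamma m$ has a wrong unstable neuron. Flipping such neurons one after another leads to $z^*$ and lowers the energy by at least one at each step. Hence
$$d(z,z^*)\le E(z)-E(z^*)\le K\,d(z,z^*)\qquad\text{if }d(z,z^*)\le\gamma m. \tag{11}$$
So $z^*$ is stable, and it is the only stable state in this ball. Lemma 10 with $u=0$ shows that the network has no stable states other than those listed in part 1.

Consider a run that starts at distance $t\le\gamma m/(2K)$ from $z^*$. Its energy never exceeds $E(z^*)+Kt$, and its distance from $z^*$ changes by one at each flip. By (11), this distance never exceeds $Kt\le\gamma m/2$. The run therefore ends at $z^*$ after at most $Kt$ flips. Since $N\le Cm$, part 2 follows.

*Part 3.* All states $[x]$ with $x\in\mathcal X$ have the same energy, and so do all states $[x]_0$. The reference states thus have at most three energies. Let $\mathrm{gap}(z)$ be the distance from $E(z)$ to the nearest of them. By Lemma 10, $\mathrm{gap}(z)\le KK_1u$.

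A neuron that is unstable at the start of a sweep either flips during the sweep or has a neighbor that does. The sweep thus contains at least $u/(K+1)$ flips. It lowers the energy by at least $c\cdot\mathrm{gap}(z)$ for a constant $c>0$, and by at least one unless $z$ is stable.

The range of the energy splits into at most six intervals on each of which the gap is monotone with slope $\pm1$. A sweep that stays in one interval multiplies the gap by at most $1-c$ or by at least $1+c$, depending on the interval. The gap is an integer between $0$ and $KN$. Hence each interval is left, or a stable state is reached, within $O(\log N)$ sweeps.

*Part 4.* Each index where $y$ and $x$ differ affects four clusters. In each such cluster, $[y]$ and $[x]$ differ on at most four templates. Therefore $d([y],[x])\le17\,d(y,x)$, and part 2 applies. The last assertion follows from (A3). ∎

### 8.3 Proof of Theorem 3

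Let $\Gamma$ be a finite group with symmetric generating sets $Y_1,Y_2$ of size $\Delta$ that do not contain the identity. Assume that no element of $Y_1$ is conjugate to an element of $Y_2$. The *left-right Cayley complex* has vertex set $\Gamma$ and squares $(v,\,y_1v,\,y_1vy_2,\,vy_2)$ with $y_i\in Y_i$. Each square has four distinct vertices, and the squares at a vertex are indexed by $Y_1\times Y_2$ (Dinur et al., 2022, Claim 3.7).

For a linear code $C_0\subseteq\mathbb F_2^\Delta$, let $\mathcal X$ consist of the assignments of bits to squares whose restriction at every vertex lies in $C_0\otimes C_0$. We use the following result, which is established in the proof of Theorem 1.1 of Dinur et al. (2022, Sections 4–6).

> For every $\alpha<1$ there is $\delta>0$ with the following property. For arbitrarily large $\Delta$ there are a code $C_0$ of relative distance at least $\delta$, a constant $\kappa_0>0$, and infinitely many triples $(\Gamma,Y_1,Y_2)$ as above such that:
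> - both Cayley graphs have normalized second largest eigenvalue at most $\lambda_0=O(\Delta^{-1/2})$;
> - $\mathcal X$ has rate at least $\alpha$;
> - for every word, the fraction of vertices at which its restriction is not in $C_0\otimes C_0$ is at least $\kappa_0$ times its relative distance from $\mathcal X$.

Take the squares as pattern neurons, and let the squares at each vertex form a cluster. Then $b=\Delta^2$, $L=|\Gamma|$ and $n=bL/4$. Put $\tau=\lfloor\delta^2b/3\rfloor$ and $\beta=\delta^2/200$. Fix $\Delta$ so large that $\tau\ge\delta^2b/4$ and $\lambda_0\le\beta$.

We have $\mathcal X_\ell\subseteq C_0\otimes C_0$, and the latter code has distance at least $\delta^2b>2\tau$. This gives (A1). The same inclusion and the third property above give (A3) with $\kappa=b/(4\kappa_0)$.

For (A2), let $T\subseteq\Gamma$ with $|T|\le\beta L$, and let $k_i$ be the number of vertices of square $i$ that lie in $T$. Let $M_1,M_2$ be the normalized adjacency matrices of the left and right Cayley graphs. Counting squares from their vertices in $T$ gives
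$$\sum_ik_i=b|T|,\qquad\sum_ik_i^2=b\,\mathbf 1_T^\top(I+M_1)(I+M_2)\mathbf 1_T.$$
The matrices $M_1$ and $M_2$ are symmetric and commute. Hence $(I+M_1)(I+M_2)$ has eigenvalue $4$ on constant vectors and eigenvalues in $[0,(1+\lambda_0)^2]$ on their orthogonal complement. The number of squares with $k_i\ge2$ is therefore at most
$$\frac12\sum_ik_i(k_i-1)\le\frac{b|T|}2\Big(\frac{4|T|}L+3\lambda_0\Big)\le\frac72\beta b|T|\le\frac{\tau|T|}8.$$
So $\mathcal X$ is admissible. The remaining claims follow from Lemma 1 and Theorem 2. ∎

### 8.4 Proof of Theorem 4

Consider the graph whose vertices are the states of the network, with an edge between states that differ in one neuron. The *level* of an edge is the larger of the energies at its ends. For each state that is not stable, select one edge that lowers the energy. The selected edges form a forest of $M$ trees, each containing one stable state.

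Examine the other edges in order of increasing level, and add an edge whenever it joins two different components. Exactly $M-1$ edges are added. Let $zz'$ be one of them and let $e$ be its level. We claim that, from at least one of $z$ and $z'$, the selected edges lead to a stable state in fewer than $t$ steps.

Suppose not. Let $y$ and $y'$ be the states reached from $z$ and $z'$ after $t$ steps. Both have energy at most $e-t$, and they differ on a set $U$ of at most $2t+1$ neurons. By hypothesis, there is $Z\subseteq U$ such that the components $U_1,U_2,\dots$ of the wiring graph on $U\setminus Z$ satisfy
$$|Z|+\max_i|U_i|<t/K.$$

We convert $y$ into $y'$ one neuron at a time. First convert $Z$, which keeps the energy at most $e-t+K|Z|$. No term of the energy meets two of the components. Hence the change in energy caused by converting $U_i$ does not depend on which other components have been converted.

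Convert the components in increasing order of this change. The energies between conversions then form a convex sequence. They are bounded by the larger of the first and the last, and thus by $e-t+K|Z|$. During the conversion of $U_i$, the energy rises by at most a further $K|U_i|$. Every state on this path therefore has energy less than $e$.

All edges of the path have level less than $e$. So $y$ and $y'$, and with them $z$ and $z'$, were already in one component when $zz'$ was examined. This contradiction proves the claim.

Say that $z$ reaches the stable state $z^*$ in fewer than $t$ steps. Then $z'$ is within distance $t$ of $z^*$, and a run from $z'$ ends in a different stable state. Hence $z^*$ has radius less than $t$. The pair $(z,z')$ is determined by $z^*$ and a sequence of $t$ assignments of values to neurons, some of which may change nothing. Each $z^*$ thus arises from at most $(QN)^t$ of the $M-1$ added edges. ∎

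### 8.5 Proof of Corollary 5

Let $U$ be a set of $s$ neurons. Let $U'$ be the set of vertices of $G$ within distance $\omega$ of their positions, so that $|U'|=O(s)$. Given $Z'\subseteq U'$, delete the $O(|Z'|)$ neurons placed within distance $\omega$ of $Z'$. Two remaining neurons of $U$ that are wired together then lie in the same component of $G[U'\setminus Z']$. Hence the integrity of the wiring graph on $U$ is at most a constant times that of $G[U']$.

In a grid of dimension $\nu$, delete in each direction the least populated of the $k$ families of hyperplanes spaced $k$ apart. This removes at most $\nu|U'|/k$ vertices and leaves components of size at most $k^\nu$. Optimizing $k$ gives integrity $O(s^{\nu/(\nu+1)})$.

In the random graph, a first-moment count shows that, with high probability, every connected subgraph of at most any fixed size contains at most one cycle. Delete one vertex from the cycle of each component of $G[U']$ that has a cycle and more than $\sqrt s$ vertices. In the resulting trees, repeatedly delete a lowest vertex whose subtree has more than $\sqrt s$ vertices. This gives integrity $O(\sqrt s)$.

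In both cases, the hypothesis of Theorem 4 holds for a large enough constant $t$. ∎

### 8.6 Proof of Corollary 6

By Theorem 4, some set $U$ of at most $2t+1\le3t$ neurons has integrity at least $t/K$. We apply the standard procedure for extracting an expander. Suppose that the conclusion fails, and start with the single piece $U$. Any piece with more than $t/(2K)$ vertices then contains a set $S$, of at most half its size, with fewer than $\xi|S|$ outside neighbors in the piece. Delete these neighbors, make $S$ a separate piece, and charge $\xi$ to each vertex of $S$.

Each charge at least halves the piece containing the charged vertex, so a vertex is charged at most $\log_2(12K)$ times. When the process ends, fewer than $3t\xi\log_2(12K)=t/(2K)$ vertices have been deleted, and every piece has at most $t/(2K)$ vertices. The integrity of $U$ is then less than $t/K$, a contradiction. ∎

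## 9 Conclusions and Final Remarks

We have shown that a sparse Hopfield network can learn exponentially many patterns online, correct a linear number of adversarial errors, and have no spurious states. Local testability ensures that a stalled recall violates many clusters, and a cascade of expanders turns this signal into a reset without adding traps. Expanders at all scales are also necessary, which rules out tree-like and convolutional layouts.

The result is asymptotic, and its constants are far too large for practical use. The stored patterns are local minima of the energy, while the global minimum is the blank state. We do not know whether all stable states can be given the same energy, or whether the hidden neurons can be reduced to an arbitrarily small fraction of the network.
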